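# Generic Well-Posedness and Differentiability of Cramér Transforms on Locally Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions the convex conjugate of a cumulant-generating function is differentiable throughout the interior of its domain. We show that, for every mean-zero measure on a locally convex space, it is still Fréchet differentiable on a dense $G_\delta$ subset of the interior, where the associated minimisation problem is well-posed in $L^1$. The remaining points are kinks, whose size we compute. They form a set that is either empty or not Haar null, and this set can be dense even for a compactly supported measure on a Hilbert space. We also characterise the measures for which no kink is the mean of a density bounded above and away from zero.

## 1 Introduction

The Cramér transform $I$ of a probability measure $\mu$ is the convex conjugate of its cumulant-generating function $V$. In finite dimensions the strict convexity of $V$ makes $I$ differentiable on the interior of its domain [Roc70, Theorem 26.3]. Infinite-dimensional results for certain measures with Gaussian densities are found in [Zie21]. For an arbitrary mean-zero measure, Fischer and Ziebell [FZ25, Section 5] relax $V$ to a function $W$ on a larger, asymmetrically normed space and establish a universal right Gâteaux differentiability of $W^*$. They remark that $W^*$ can be computed from $V$ alone, which would identify it with $I$.

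This identification can fail, so we ask how much differentiability the Cramér transform itself retains. Without any assumption on exponential moments, we obtain the following answer.

- Gâteaux and Fréchet differentiability of $I$ coincide, and a single radial derivative decides both (Theorem 3.1).
- $I$ is generically Fréchet differentiable (Theorem 3.3).
- The exceptional set is either empty or not Haar null (Theorem 4.2), and it may be dense (Example 5.4).
- $I$ is differentiable at the means of all densities bounded above and away from zero exactly when the domain of $W$ is stable under centring. This is also exactly when $W^*$ and $I$ agree at these densities (Theorem 4.3).

Several parts of the mechanism are known. Convergence of tilted densities along optimising sequences underlies the generalised maximum likelihood estimates of Csiszár and Matúš [CM06, CM08]. Borwein [Bor93] showed that maximum entropy solutions of infinite systems need not satisfy the expected dual formula, and Léonard [Léo10] describes such solutions through extended dual problems. Closest to our kinks is [LSŽ20, Example 6.1 and Remark 6.2], where a singular part of a dual optimiser makes a utility value function non-differentiable. We know of no earlier result on the size of the set of kinks of a Cramér transform, or of a characterisation of their absence.

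## 2 Preliminaries

### 2.1 The Cramér Transform

Let $X$ be a real locally convex space and $\mu$ a Borel probability measure on $X$ under which every $\phi\in X^*$ is integrable with mean zero. Integrals are taken with respect to $\mu$, and $T^\pm=\max\{\pm T,0\}$. Let $K$ be the image of $X^*$ in $L^1=L^1(\mu)$. Sections 2–4 use only that $K$ is a linear space of integrable mean-zero functions on a probability space.

The asymmetric norm $p(T)=\int T^-$ of [FZ25] and its conjugate $\bar p(T)=\int T^+$ both equal $\frac12\|T\|_1$ on $K$. The dual cone is therefore the Banach dual $K^*$ of $(K,\|\cdot\|_1)$, and right differentiability is ordinary differentiability. Each $u\in L^\infty$ defines $y_u\in K^*$ by $y_u(T)=\int uT$. Constants give the zero functional, and by the Hahn–Banach theorem every $y\in K^*$ is some $y_u$ with $\|u\|_\infty=\|y\|$. If $X$ is a separable Banach space with integrable norm, $y_u$ corresponds to the point $\int u(x)x\,\mathrm d\mu(x)$. For a Gaussian measure, $K^*$ is the Cameron–Martin space.

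For measurable $T$ put $V(T)=\ln\int e^T$ and, when this is finite, $\rho_T=e^{T-V(T)}$. The **Cramér transform** is

$$
I:K^*\to[0,\infty],\qquad I(y)=\sup_{T\in K}\,[y(T)-V(T)].
$$

It is convex and lower semicontinuous, hence locally Lipschitz on the interior $U$ of its domain. We write $I'(y;z)$ for the one-sided derivative at $y\in U$ in the direction $z$. A **kink** is a point of $U$ at which $I$ is not Gâteaux differentiable, and $N$ denotes the set of kinks.

A probability density $g$ is **admissible** if $g$ and $1/g$ are bounded. The set $P=\{y_g:g\text{ admissible}\}$ is open and contains $0$. Jensen's inequality gives $\int gT\le\ln\int ge^T$, so that

$$
I(y_g)\le\ln\|g\|_\infty. \tag{1}
$$

Hence $P\subseteq U$.

### 2.2 Limits in Measure

Let $D$ be the set of limits in measure of sequences $(T_n)$ in $K$ with $\sup_nV(T_n)<\infty$. The following lemma is essentially contained in [FZ25, Section 5].

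**Lemma 2.1.** *Let $T_n\in K$ with $\sup_nV(T_n)<\infty$. Then $(T_n)$ is bounded in $L^1$ and $(T_n^+)$ is uniformly integrable. If $T_n\to T$ in measure, then $T\in L^1$, $V(T)\le\liminf_nV(T_n)$ and*

$$
\|(T_n-T)^+\|_1\to0,\qquad \|T_n-T\|_1\to\int T.
$$

*Moreover, every $T\in D$ is the limit in measure of a sequence $(T_n)$ in $K$ with $V(T_n)\to V(T)$.*

*Proof.* We have $(T_n^+)^2\le2e^{T_n}$ and $\|T_n\|_1=2\int T_n^+$, which gives the first claim. Fatou's lemma yields $T\in L^1$ and the bound on $V(T)$. Since $(T_n-T)^+\le T_n^++T^-$, Vitali's theorem gives the first limit. The second follows from $\|T_n-T\|_1=2\|(T_n-T)^+\|_1+\int T$.

For $0<\lambda<1$ the sequence $(e^{\lambda T_n})$ is bounded in $L^{1/\lambda}$, so $V(\lambda T_n)\to V(\lambda T)$. By dominated convergence $V(\lambda T)\to V(T)$ as $\lambda\nearrow1$. A diagonal choice proves the last claim. ∎

Thus the relaxation $W$ of [FZ25], the lower semicontinuous hull of $V|_K$ for convergence in measure, equals $V$ on $D$ and $\infty$ elsewhere. For $0\le g\in L^\infty$ its conjugate satisfies

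$$
W^*(g)=\sup_{T\in D}\Big[\int gT-V(T)\Big]\ge I(y_g). \tag{2}
$$

We shall also use that whenever $T_n\to T$ in measure, bounded convergence gives

$$
\mu(B_n)\to0\quad\text{and}\quad\int_{B_n^c}|T_n-T|\to0,\qquad\text{where }B_n=\{|T_n-T|>1\}. \tag{3}
$$

### 2.3 Minimising Sequences

For $y\in U$ and $T\in K$ put $G_y(T)=V(T)-y(T)+I(y)\ge0$. A sequence $(T_n)$ in $K$ is **minimising for $y$** if $G_y(T_n)\to0$. The problem is **well-posed at $y$** if every minimising sequence converges in $L^1$. This is Tikhonov well-posedness, with the minimiser allowed to lie in the closure $\overline K$ of $K$ in $L^1$.

**Lemma 2.2.** *If $I\le M$ on the closed ball of radius $r>0$ about $y$, then $r\|T\|_1\le M+G_y(T)$ for all $T\in K$. Consequently, if $y_n\to y\in U$ and $G_{y_n}(T_n)\to0$, then $(T_n)$ is minimising for $y$, and both $\|T_n\|_1$ and $V(T_n)$ are eventually bounded.*

*Proof.* Choose $z$ with $\|z\|\le r$ and $z(T)=r\|T\|_1$. Then $M\ge I(y+z)\ge r\|T\|_1-G_y(T)$, because $I(y)\ge0$. The consequence follows from the continuity of $I$ at $y$ and the identities

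$$
G_y(T_n)=G_{y_n}(T_n)+(y_n-y)(T_n)+I(y)-I(y_n),\qquad V(T_n)=y(T_n)-I(y)+G_y(T_n).\qquad∎
$$

We always discard the finitely many terms at which $V$ is infinite.

**Lemma 2.3.** *Let $y\in U$.*

1. *Every minimising sequence satisfies $\limsup_nz(T_n)\le I'(y;z)$ for all $z\in K^*$.*
2. *If $t_n\searrow0$ and $(z_n)$ is bounded in $K^*$, some minimising sequence satisfies $I(y+t_nz_n)-I(y)\le t_nz_n(T_n)+t_n^2$ for all large $n$.*

*In particular, for each $z$ there is a minimising sequence with $z(T_n)\to I'(y;z)$.*

*Proof.* For the first claim, use $I(y+tz)-I(y)\ge tz(T_n)-G_y(T_n)$, let $n\to\infty$ and then $t\searrow0$. For the second, choose $T_n$ with $G_{y+t_nz_n}(T_n)\le t_n^2$ and apply Lemma 2.2. ∎

The convergence of densities in the next lemma is the phenomenon studied in [CM06, CM08].

**Lemma 2.4.** *For each $y\in U$ there is a probability density $\rho_y>0$ with $\ln\rho_y\in L^1$ such that $\rho_{T_n}\to\rho_y$ in $L^1$ along every minimising sequence. Put*

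$$
H(y)=-\int\ln\rho_y,\qquad T_y=\ln\rho_y+I'(y;y)-I(y),\qquad m(y)=\int T_y=I'(y;y)-I(y)-H(y).
$$

*Then the following hold.*

1. *The function $H$ is lower semicontinuous on $U$.*
2. *Some minimising sequence converges to $T_y$ in measure. In particular, $T_y\in D$.*
3. *Every minimising sequence satisfies $\bar p(T_n-T_y)\to0$ and $\|T_n-T_y\|_1\to m(y)$.*

*Proof.* For $S,T\in K$ with $V(S),V(T)<\infty$, the inequality $1-s\le-\ln s$ gives

$$
\|\sqrt{\rho_S}-\sqrt{\rho_T}\|_2^2\le-2\ln\int\sqrt{\rho_S\rho_T}=V(S)+V(T)-2V\big(\tfrac{S+T}2\big)\le G_y(S)+G_y(T).
$$

Hence $\rho_{T_n}$ converges in $L^1$ to a density $\rho_y$ that does not depend on the minimising sequence. The functions $\ln\rho_{T_n}=T_n-V(T_n)$ are bounded in $L^1$. By Fatou's lemma $\ln\rho_y\in L^1$, and therefore

$$
T_n-V(T_n)\to\ln\rho_y\quad\text{in measure.} \tag{4}
$$

If $y_n\to y$, choose $T_n$ with $G_{y_n}(T_n)\to0$ and $\|\rho_{T_n}-\rho_{y_n}\|_1\to0$. Lemma 2.2 then shows that $\rho_{y_n}\to\rho_y$ in $L^1$. Since $H(y)=\int(\rho_y-1-\ln\rho_y)$ has a non-negative integrand, Fatou's lemma proves the first claim.

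Along a minimising sequence, $V(T_n)=y(T_n)-I(y)+o(1)$. By Lemma 2.3, $\limsup_nV(T_n)\le I'(y;y)-I(y)$, and some minimising sequence attains this value as a limit. With (4), this proves the second claim and shows that $(T_n-T_y)^+\to0$ in measure for every minimising sequence. The third claim now follows exactly as in Lemma 2.1. ∎

So the problem is always well-posed from one side. The number $m(y)\ge0$ is the mass that a minimising sequence can lose through the negative parts of its terms.

## 3 The Generic Case

The lost mass measures the failure of differentiability exactly.

**Theorem 3.1.** *For every $y\in U$,*

$$
\max_{\|z\|\le1}\big[I'(y;z)+I'(y;-z)\big]=\lim_{t\searrow0}\,\sup_{\|z\|\le1}\frac{I(y+tz)+I(y-tz)-2I(y)}t=2m(y). \tag{5}
$$

*Moreover, the following statements are equivalent:*

*(i) $I$ is Gâteaux differentiable at $y$.*

*(ii) $I$ is Fréchet differentiable at $y$.*

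*(iii) The problem is well-posed at $y$.*

*(iv) $I'(y;y)=I(y)+H(y)$, that is, $m(y)=0$.*

*In that case $T_y\in\overline K$ and $DI(y)(y_u)=\int uT_y$ for all $u\in L^\infty$.*

**Remark 3.2.** The equivalence of (ii) and (iii) is an instance of the classical duality in [AR69] and [Zal02, Theorem 3.9.1]. The additional information is that (i) suffices and that only the radial direction has to be examined. By (5), a kink is a corner of the restriction of $I$ to a line, so no change of norm removes it.

*Proof.* Write $m=m(y)$. By convexity the limit in (5) exists and dominates $I'(y;z)+I'(y;-z)$ for $\|z\|\le1$. Let $t_n\searrow0$ and $\|z_n\|\le1$. Lemma 2.3 supplies minimising sequences $(S_n)$ and $(T_n)$ with

$$
\frac{I(y+t_nz_n)+I(y-t_nz_n)-2I(y)}{t_n}\le z_n(S_n-T_n)+2t_n\le\|S_n-T_y\|_1+\|T_n-T_y\|_1+2t_n.
$$

The right-hand side tends to $2m$, so the limit in (5) is at most $2m$.

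Now take a minimising sequence with $T_n\to T_y$ in measure. With $B_n$ as in (3), put $\sigma_n=(T_y-T_n)1_{B_n}$. Then $\|T_y-T_n-\sigma_n\|_1\to0$ and $\int\sigma_n\to m$. Pass to a subsequence for which $\int_{B_n}|\sigma_k|\le2^{-n}$ whenever $k<n$. The sets $A_k=B_k\setminus\bigcup_{n>k}B_n$ are disjoint, and $\int_{A_k^c}|\sigma_k|\le2^{-k}$. For $u=\sum_k(-1)^k1_{A_k}$ we obtain

$$
y_u(T_k)=\int uT_y-(-1)^km+o(1).
$$

Lemma 2.3 gives $I'(y;y_u)+I'(y;-y_u)\ge2m$, which completes the proof of (5).

Statement (i) means that the first expression in (5) vanishes, and (ii) means that the second does [Phe93, Proposition 1.23]. Hence both are equivalent to (iv). The last two claims of Lemma 2.4 show that (iii) is equivalent to (iv), with $T_y$ as the limit. The formula for the derivative follows from Lemma 2.3. ∎

**Theorem 3.3.** *For every $\mu$, the Cramér transform is Fréchet differentiable, and the problem is well-posed, on a dense $G_\delta$ subset of $U$.*

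**Remark 3.4.** Every continuous weak\* lower semicontinuous convex function on the dual of a space with the Radon–Nikodým property is generically Fréchet differentiable [Col76]. That theorem does not apply here. The space $\overline K$ can be the whole mean-zero subspace of $L^1[0,1]$, which lacks this property.

We use the Brøndsted–Rockafellar theorem [BR65]: for a proper, convex and lower semicontinuous function $f$ on a Banach space, the range of $\partial f$ is norm dense in the domain of $f^*$.

*Proof.* Near any point of $U$ and for small fixed $t$, the supremum in (5) is a Lipschitz function of $y$. It decreases as $t\searrow0$, so $m$ is upper semicontinuous. By Baire's theorem and Theorem 3.1, it suffices to show that each open set $\{m<\eta\}$, $\eta>0$, is dense in $U$.

Let $f:\overline K\to[0,\infty]$ be the lower semicontinuous hull of $V|_K$ in the $L^1$ norm. It is proper and convex, and $f^*=I$. Hence the points $y\in U$ that belong to $\partial f(S)$ for some $S\in\overline K$ are dense in $U$. Fix such a pair, and choose $T_n\in K$ with $T_n\to S$ in $L^1$ and $V(T_n)\to f(S)$. Since $y(S)-f(S)=I(y)$, this sequence is minimising for $y$.

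By (4), $S-f(S)=\ln\rho_y$. Integration gives $f(S)=H(y)$, and Lemma 2.3 yields

$$
-I'(y;-y)\le y(S)=I(y)+H(y).
$$

For $0<\lambda<1$ we have $\lambda y\in U$, and the convexity of $\lambda\mapsto I(\lambda y)$ gives $I'(\lambda y;y)\le-I'(y;-y)$. Therefore

$$
0\le m(\lambda y)\le\lambda\,[I(y)+H(y)]-I(\lambda y)-H(\lambda y).
$$

Since $I$ is continuous and $H$ is lower semicontinuous, $m(\lambda y)\to0$ as $\lambda\nearrow1$. Thus $y$ lies in the closure of $\{m<\eta\}$. ∎

## 4 The Exceptional Case

Kinks arise whenever $I$ can be raised by a definite amount through changes on sets of arbitrarily small measure. The following lemma makes this precise, and it produces kinks along a whole compact set at once.

**Lemma 4.1.** *Let $y_0\in K^*$, let $a\in L^\infty$ with $\alpha=\operatorname{ess\,inf}a>0$, and put $Q=\{v\in L^\infty:0\le v\le a\}$. Suppose that, for some $r>0$, the function*

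$$
\Phi(v,z)=I(y_0+y_v+z)
$$

*is bounded for $v\in Q$ and $\|z\|\le2r$. Suppose also that there are sets $B_n$ with $\mu(B_n)\to0$ and*

$$
\limsup_{n\to\infty}\Phi(a1_{B_n^c},0)>\Phi(a,0). \tag{6}
$$

*Then there is an $s\in(0,r]$ with the following property. For every non-empty compact subset $C$ of the closed ball of radius $s$ about $0$, some $v\in Q$ satisfies $y_0+y_v+C\subseteq N$.*

This is a local relative of the results in [JST06, Owa14], which connect attainment of a dual supremum on the whole space with continuity along bounded, almost everywhere convergent sequences. Those results rest on James's theorem. We instead use a gliding hump and the Kadec–Pełczyński splitting lemma [AK06, Section 5.2]: every bounded sequence in $L^1$ has a subsequence $(T_n)$ for which there are sets $E_n$ with $\mu(E_n)\to0$ and $(T_n1_{E_n^c})$ uniformly integrable.

*Proof.* Throughout, $\|z\|\le r$, and $Q$ carries the metric $d(v,w)=\mu(v\ne w)$. By Lemma 2.2 there is a set $\mathcal B\subseteq K$, bounded in $L^1$ by some $L>0$, on which $V$ is bounded and for which

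$$
\Phi(v,z)=\sup_{T\in\mathcal B}\Big[\int vT+b_z(T)\Big],\qquad b_z=y_0+z-V.
$$

Hence $\Phi(\cdot,z)$ is $d$-lower semicontinuous, and $|\Phi(v,z)-\Phi(v',z')|\le L(\|v-v'\|_\infty+\|z-z'\|)$. Define

$$
R(v,z)=\lim_{\delta\searrow0}\,\sup\{\Phi(w,z):w\in Q,\ d(v,w)\le\delta\}\ge\Phi(v,z).
$$

This function is $L$-Lipschitz in $z$ and $d$-upper semicontinuous in $v$.

*Step 1: $R(\cdot,z)$ is continuous.* Fix $v\in Q$. Choose $w_n\in Q$ and $T_n\in\mathcal B$ with $d(w_n,v)\to0$ and $\int w_nT_n+b_z(T_n)\to R(v,z)$. Pass to a subsequence and take sets $E_n$ from the splitting lemma, enlarged to contain $\{w_n\ne v\}$. Since $(T_n^+)$ is uniformly integrable, $\int_{E_n}w_nT_n\le\|a\|_\infty\int_{E_n}T_n^+\to0$. Thus

$$
R(v,z)\le\liminf_{n\to\infty}\Big[\int_{E_n^c}vT_n+b_z(T_n)\Big].
$$

For any $v'\in Q$ we have $d(v'1_{E_n^c},v')\to0$, and so

$$
R(v',z)\ge\limsup_{n\to\infty}\Big[\int_{E_n^c}v'T_n+b_z(T_n)\Big]\ge R(v,z)-\|a\|_\infty\sup_n\int_{\{v'\ne v\}\setminus E_n}|T_n|.
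$$

The last term tends to zero with $d(v',v)$. This proves lower semicontinuity, and hence continuity.

*Step 2: construction of $v$.* By (6), $4\gamma:=R(a,0)-\Phi(a,0)>0$. With $s=\min\{r,\gamma/(2L)\}$ we have

$$
R(a,z)\ge\Phi(a,z)+3\gamma\qquad\text{for }\|z\|\le s. \tag{7}
$$

Let $C$ be as in the statement. By Step 1, compactness and the Lipschitz bound in $z$, the family $\{R(\cdot,z):z\in C\}$ is equicontinuous at each point of $Q$. Let $(z_k)_{k\ge1}$ list each point of a countable dense subset of $C$ infinitely often, and put

$$
\epsilon_k=2^{-k}\alpha,\qquad\theta_k=2^{-k-1}\gamma\,\epsilon_k/\|a\|_\infty.
$$

Start from $v_0=a$. Given $v_{k-1}\in Q$ with $v_{k-1}\ge\epsilon_{k-1}$, choose $\delta_k>0$ so small that every $w\in Q$ with $d(w,v_{k-1})\le2\delta_k$ satisfies

$$
|R(w,z)-R(v_{k-1},z)|\le\theta_k\qquad\text{for all }z\in C. \tag{8}
$$

For $k\ge2$ require in addition that $\delta_k\le\delta_{k-1}/2$ and that these $w$ satisfy

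$$
\Phi(w,z_{k-1})\ge\Phi(v_{k-1},z_{k-1})-\epsilon_{k-1}. \tag{9}
$$

Pick $w\in Q$ with $d(w,v_{k-1})\le\delta_k$ and $\Phi(w,z_k)\ge R(v_{k-1},z_k)-\epsilon_k$, and set $v_k=\max\{w,\epsilon_k\}\in Q$. The set $A_k=\{v_k\ne v_{k-1}\}$ has measure at most $\delta_k$, and

$$
\Phi(v_k,z_k)\ge R(v_{k-1},z_k)-(L+1)\epsilon_k. \tag{10}
$$

Since $\mu(\bigcup_{j\ge k}A_j)\le2\delta_k$, the sequence $(v_k)$ is eventually constant at almost every point. Its limit $v\in Q$ satisfies $d(v,v_{k-1})\le2\delta_k$ for all $k$. Combining (8), (10) and the instance of (9) with $k+1$ in place of $k$ gives

$$
\Phi(v,z_k)\ge R(v,z_k)-(L+2)\epsilon_k-\theta_k.
$$

By the choice of $(z_k)$ and continuity in $z$, we conclude that

$$
\Phi(v,z)=R(v,z)\qquad\text{for all }z\in C. \tag{11}
$$

Up to a null set, the sets $A_k'=A_k\setminus\bigcup_{j>k}A_j$ partition $\bigcup_kA_k$. We have $v\ge\epsilon_k$ on $A_k'$ and $v=a$ outside $\bigcup_kA_k$.

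*Step 3: all these points are kinks.* Let $z\in C$ and suppose that $I$ is Gâteaux differentiable at $y_0+y_v+z\in U$. By Theorem 3.1 there is an $S\in L^1$ with

$$
\Phi(w,z)\ge\Phi(v,z)+\int(w-v)S\qquad\text{for all }w\in Q. \tag{12}
$$

Let $w_k$ equal $0$ on $A_k'\cap\{S<0\}$ and $v$ elsewhere. It agrees with $v_{k-1}$ outside $\bigcup_{j\ge k}A_j$, so (12), (11) and (8) give

$$
\epsilon_k\int_{A_k'}S^-\le\Phi(w_k,z)-\Phi(v,z)\le R(w_k,z)-R(v,z)\le2\theta_k.
$$

Summing over $k$ yields $\|a\|_\infty\int_{\bigcup_kA_k}S^-\le\gamma$. Now take $w=a$ in (12). By (11), and (8) with $k=1$,

$$
\Phi(a,z)\ge R(v,z)-\gamma\ge R(a,z)-2\gamma.
$$

This contradicts (7). ∎

A Borel subset $A$ of a Banach space is **Haar null** if some Radon probability measure vanishes on every translate of $A$. On a separable Banach space, a continuous convex function is Gâteaux differentiable outside a Haar null set [BL00, Chapter 6]. For Cramér transforms, a single kink rules this out.

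**Theorem 4.2.** *For every open neighbourhood $O$ of a kink there is an $s>0$ such that $N\cap O$ contains a translate of every compact set of diameter at most $s$. In particular, the meagre set $N$ is either empty or not Haar null.*

*Proof.* Let $y\in N\cap O$. Choose $\epsilon>0$ such that the closed ball of radius $3\epsilon$ about $y$ lies in $O$ and $I$ is bounded on it. Take a minimising sequence with $T_n\to T_y$ in measure, and let $B_n$ be as in (3). Then

$$
I\big(y+y_{\epsilon1_{B_n^c}}\big)\ge I(y)-G_y(T_n)+\epsilon\int_{B_n^c}T_n\longrightarrow I(y)+\epsilon\,m(y)>I(y).
$$

Since $y_\epsilon=0$, Lemma 4.1 applies with $y_0=y$, $a=\epsilon$ and $r=\epsilon$. This proves the first claim. The second follows because every Radon probability measure gives positive mass to some compact set of diameter at most $s$. ∎

On $P$, the absence of kinks can be read off from the relaxation.

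**Theorem 4.3.** *The following statements are equivalent:*

*(i) $I$ is Fréchet differentiable at every point of $P$.*

*(ii) $W^*(g)=I(y_g)$ for every admissible density $g$.*

*(iii) $T-\int T\in D$ for every $T\in D$.*

**Remark 4.4.** Statement (iii) does not require the elements of $D$ to have mean zero. Minimising over $D$ may create new means without creating kinks. The theorem makes no assertion about $U\setminus P$, where the pointwise criterion of Theorem 3.1 remains available.

*Proof.* (i) ⟹ (ii): Suppose that (ii) fails. By (2) there are an admissible $g$ and a $T\in D$ with $\int gT-V(T)>I(y_g)$. Choose $0<\epsilon<\operatorname{ess\,inf}g$ so small that $a=g-\epsilon$ still satisfies

$$
\int aT-V(T)>I(y_g)=I(y_a).
$$

Take $T_n\in K$ with $T_n\to T$ in measure and $V(T_n)\to V(T)$. With $B_n$ as in (3),

$$
I\big(y_{a1_{B_n^c}}\big)\ge\int_{B_n^c}aT_n-V(T_n)\longrightarrow\int aT-V(T).
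$$

So (6) holds with $y_0=0$. If $0\le v\le a$ and $\|u\|_\infty\le\epsilon/4$, then $v+u+1-\int(v+u)$ is a probability density with values in $[\epsilon/2,\|a\|_\infty+2]$. Hence $y_v+y_u\in P$, and by (1) the boundedness hypothesis of Lemma 4.1 holds with $r=\epsilon/8$. Taking $C=\{0\}$ produces a kink in $P$.

(ii) ⟹ (iii): Let $T\in D$ and $\rho=\rho_T$, so that $\ln\rho\in L^1$. For $0<\delta<1$ choose $M\ge1/\delta$ with $\int_{\{\rho>M\}}\rho\le\delta^2$, and put $v_\delta=\min\{\max\{\rho,\delta\},M\}$. Apply (ii) to $g=v_\delta/\int v_\delta$. Since $W^*(g)\ge\int g\ln\rho$, there is an $S_\delta\in K$ with $V(S_\delta)<\infty$ and

$$
\int v_\delta\ln\rho_{S_\delta}\ge\int v_\delta\ln\rho-\delta^2.
$$

Let $\varphi(t)=e^t-1-t\ge0$. For any positive $\rho'$ we have

$$
v_\delta\,\varphi(\ln\rho'-\ln v_\delta)=\rho'-v_\delta-v_\delta\ln\rho'+v_\delta\ln v_\delta.
$$

For $\rho'=\rho$, this expression is at most $\delta|\ln\rho|$ on $\{\rho<\delta\}$, at most $\rho$ on $\{\rho>M\}$, and zero elsewhere. As $\rho$ and $\rho_{S_\delta}$ both have integral one, it follows that

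$$
\delta\int\varphi(\ln\rho_{S_\delta}-\ln v_\delta)\le\int v_\delta\,\varphi(\ln\rho-\ln v_\delta)+\delta^2\le\delta\int_{\{\rho<\delta\}}|\ln\rho|+2\delta^2.
$$

Thus $\int\varphi(\ln\rho_{S_\delta}-\ln v_\delta)\to0$ as $\delta\searrow0$. For every $\eta>0$ there is a constant $c_\eta$ with $|t|\le\eta+c_\eta\varphi(t)$ on $\mathbb R$. Moreover, $\ln v_\delta\to\ln\rho$ in $L^1$. Consequently,

$$
S_\delta-V(S_\delta)\to T-V(T)\quad\text{in }L^1.
$$

Integration gives $V(S_\delta)\to V(T)-\int T$. Hence $S_\delta\to T-\int T$ in $L^1$ with $V(S_\delta)$ convergent, and $T-\int T\in D$.

(iii) ⟹ (i): Let $y=y_g$ with $g$ admissible. Put $\delta=\operatorname{ess\,inf}g$ and $u=g-\delta\ge0$, so that $y=y_u$. Along a minimising sequence with $T_n\to T_y$ in measure, Lemma 2.1 gives

$$
I(y)=\lim_{n\to\infty}\Big[\int uT_n-V(T_n)\Big]\le\int uT_y-V(T_y).
$$

By (iii), $S=T_y-m(y)$ lies in $D$. It has mean zero, so by Lemma 2.1 it is the $L^1$ limit of a sequence $(S_n)$ in $K$ with $V(S_n)\to V(S)$. Therefore

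$$
I(y)\ge\int uS-V(S)=\int uT_y-V(T_y)+\delta\,m(y).
$$

Hence $m(y)=0$, and Theorem 3.1 applies. ∎

## 5 Examples

The first two examples are classes of measures with smooth Cramér transforms.

**Example 5.1.** If minimising sequences are uniformly integrable, Lemma 2.4 gives $m=0$, so $I$ is Fréchet differentiable on all of $U$. This happens when $\mu$ is symmetric, because $T^-$ and $T^+$ then have the same distribution for $T\in K$. It also happens when $\mu$ is log-concave, because then $\|T\|_2\le c\|T\|_1$ on $K$ for some constant $c$ [Bor74].

**Example 5.2.** Let $\mu$ be any product of mean-zero measures on $\mathbb R^{\mathbb N}$. We verify statement (iii) of Theorem 4.3. Let $T_n\in K$ converge to $T$ in measure with $V(T_n)\le c$, and let $\mathbb E_k$ denote conditional expectation given the first $k$ coordinates. By Jensen's inequality, $V(\mathbb E_kT_n)\le c$. For fixed $k$, the functions $\mathbb E_kT_n$ therefore form a bounded subset of a finite-dimensional subspace of $K$. Along a diagonal subsequence they converge in $L^1$, for every $k$, to some $S_k\in K$ with $V(S_k)\le c$.

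The integrable function $T-S_k$ is the limit in measure of $T_n-\mathbb E_kT_n$, so it depends only on the later coordinates. Hence $\mathbb E_kT=S_k+\int T$. By martingale convergence $S_k\to T-\int T$, which therefore lies in $D$. Thus $I$ is Fréchet differentiable on $P$.

Kinks already occur for very simple measures.

**Example 5.3.** On $\ell^2$ with its standard basis $(e_n)_{n\ge1}$, let $b=(2^{1-n}/n)_n$ and

$$
\mu=\tfrac14\delta_0+\tfrac14\delta_b+\sum_{n\ge1}2^{-n-1}\delta_{-e_n/n}.
$$

This measure has mean zero and countable compact support. The functionals $T_n(x)=x_n/b_n$ are at most $1$ on the support and converge there pointwise to $1_{\{b\}}$. Hence $1_{\{b\}}\in D$. Every element of $D$ vanishes at the atom $0$, so $1_{\{b\}}-\frac14\notin D$. By Theorems 4.3 and 4.2, the kinks in $P$ form a set that is not Haar null, and $W^*(g)>I(y_g)$ for some admissible $g$.

The last example shows that the dense $G_\delta$ set in Theorem 3.3 can have empty interior.

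**Example 5.4.** Partition $[0,1]$ into intervals $E_j^\pm$ of length $q_j/j^2$ and $F_j^\pm$ of length $q_j$, where $j\ge1$, $q_j>0$ and $\sum_j2q_j(1+j^{-2})=1$. Let $h_j$ equal $\pm j$ on $E_j^\pm$, $\pm1$ on $F_j^\pm$ and $0$ elsewhere. The integrable functions of the form $c+\sum_jt_jh_j$ form a closed subspace $Z$ of $L^1[0,1]$.

Choose a weak\* dense sequence $(f_k)$ in the unit ball of the annihilator $Z^\perp\subseteq L^\infty[0,1]$. Let $\mu$ be the image of Lebesgue measure under

$$
\xi:[0,1]\to\ell^2,\qquad x\mapsto(2^{-k}f_k(x))_k.
$$

It has mean zero and compact support.

**Theorem 5.5.** *For this measure, $U=P$ and the kinks are dense in $U$.*

*Proof.* Composition with $\xi$ preserves $V$ and the $L^1$ norm. It identifies $K$ with a subspace of $Z^\perp$ that contains every $f_k$, so we may compute on $[0,1]$. The integrable functions annihilating $K$ are exactly those in $Z$.

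Let $y\in U$ and let $(T_n)$ be minimising for $y$. Every $S\in K$ is bounded, and for $t\in\mathbb R$,

$$
0\le G_y(T_n+tS)=G_y(T_n)+\ln\int e^{tS}\rho_{T_n}-ty(S).
$$

Letting $n\to\infty$ and differentiating at $t=0$ gives $y(S)=\int S\rho_y$. Write $y=y_g$ with $g\in L^\infty$ and $\int g=1$. Then $\rho_y-g$ lies in $Z$ and has mean zero, so

$$
\rho_y=g+\sum_jt_jh_j.
$$

Positivity on $E_j^\pm$ forces $j|t_j|\le\|g\|_\infty$. Hence $\rho_y$ is bounded. Choosing $\lambda>1$ with $\lambda y\in U$, we see that $y$ is represented by the admissible density $\lambda^{-1}\rho_{\lambda y}+1-\lambda^{-1}$. Conditional expectation given $\xi$ turns this into an admissible density for $\mu$. Thus $U=P$.

If $y_g\notin N$, then $T_{y_g}\in\overline K$ is annihilated by every $h_j$. So for each $j$ there is a $t\in\mathbb R$ with

$$
g+th_j>0\ \text{ almost everywhere on }\{h_j\ne0\}\qquad\text{and}\qquad\int_{\{h_j\ne0\}}h_j\ln(g+th_j)=0. \tag{13}
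$$

Since $\int h_j=0$, the solvability of (13) is unaffected when $g$ is multiplied by a positive constant.

Now fix a probability density with $1/\beta\le g\le\beta$, and let $0<\epsilon<1$. We define $g_j$ by changing $g$ only on $\{h_j\ne0\}$, as follows.

- Let $a^\pm$ be the essential infimum of $g$ on $E_j^\pm$. On the set $E_j^\pm\cap\{g<a^\pm+\epsilon\}$, which has positive measure, replace $g$ by a function that is uniformly distributed on $(a^\pm,a^\pm+\epsilon)$ under normalised Lebesgue measure. The essential infimum is unchanged, and the average of $\ln(g_j-a^\pm)$ over $E_j^\pm$ is at least $\ln\epsilon-1$.
- On $F_j^+$ multiply $g$ by $e^\epsilon$ or $e^{-\epsilon}$, choosing the sign so that $\Delta_j=\int_{F_j^+}\ln g_j-\int_{F_j^-}\ln g_j$ satisfies $|\Delta_j|\ge\epsilon q_j$.

Then $\|g_j-g\|_\infty\le2\beta\epsilon$ and $1/(3\beta)\le g_j\le3\beta$.

Suppose that $t$ solves (13) for $g_j$ and the index $j$. Positivity on $E_j^\pm$ gives $\pm jt\ge-a^\pm$. Hence $|t|\le\beta/j$, and $g_j-a^\pm\le g_j+th_j\le4\beta$ on $E_j^\pm$. Consequently,

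$$
\Big|\int_{E_j^\pm}h_j\ln(g_j+th_j)\Big|\le\frac{q_j}j\Big(1+\ln\frac{4\beta}\epsilon\Big).
$$

On $F_j^\pm$ we have $|\ln(g_j+th_j)-\ln g_j|\le6\beta^2/j$ once $j\ge6\beta^2$. Thus (13) implies $\Delta_j=O(q_j/j)$, with a constant depending only on $\beta$ and $\epsilon$. For large $j$ this contradicts $|\Delta_j|\ge\epsilon q_j$.

Therefore $y_{g_j}/\int g_j$ is a kink for all large $j$. Since $\int g_j\to1$, its distance from $y_g$ is at most $2\beta\epsilon+o(1)$. As $\epsilon$ and $g$ were arbitrary, $N$ is dense in $U$. ∎

For this measure every exponential moment is finite and every finite-dimensional marginal has an analytic Cramér transform on the relative interior of its domain. Nevertheless, each non-empty open subset of $U$ contains both a dense set of points of Fréchet differentiability and a set of kinks that is not Haar null.
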